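# On-line Convolution in Logarithmic Word-RAM Time and the Cost of Switching Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

The switching portfolios algorithm spreads its wealth over all ways of moving between assets, using a prior on how long each asset is held. Its daily update is an on-line convolution, and Singer asked whether this update can be done in constant time per asset. We determine the cost of both problems on a random access machine with $\Theta(\log T)$-bit words, where $T$ is the horizon.

We show that two sequences of $T$ integers, each integer having $O(\log T)$ bits, can be convolved on-line and exactly in $O(\log T)$ amortized time per term. This matches the cell-probe lower bound of Clifford and Jalsenius. The best earlier bound known to us is $\log T\cdot\exp(O(\sqrt{\log\log T}))$.

We then consider computing the portfolio to within $T^{-c}$, for any fixed $c>0$, from $O(\log T)$-bit price relatives. This takes $O(\log T)$ amortized time per asset per day for every duration prior whose probabilities are at least inverse polynomial in $T$, and $O(\log\log T)$ for Singer's prior. Both bounds are optimal for two assets.

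## 1 Introduction

Consider a market of $N$ assets observed for $T$ days. On day $t$ the price of asset $i$ is multiplied by the price relative $x_i^t$. A *switching regime* keeps all its wealth in one asset and occasionally moves it to another. Singer's algorithm [16] funds every regime in proportion to its prior probability, and is therefore competitive with all of them. With geometric holding times the mixture is updated in constant time per asset. Singer's second version uses a heavy-tailed prior that needs no tuning, but it spends $O(t)$ time per asset on day $t$. His paper asks whether constant time is possible for this version too.

An example shows the difficulty. When the second version buys one share, it sells $\frac12$ of it after one day, $\frac18$ after two days, $\frac1{16}$ after three, $\frac5{128}$ after four, and so on. Had the fractions been $\frac12,\frac14,\frac18,\ldots$, each sale would be half of the current position, and one number would summarize the past. As it is, each sale is a term of the convolution of these fractions with all earlier purchases. Moreover, the sale finances the next purchase, so each term must be produced before the next input exists.

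This task is called *on-line* or *relaxed* convolution. It also arises in computations with power series [10], Volterra equations [9], audio filtering [7], and generation from convolutional sequence models [1]. The standard method, which goes back to Fischer and Stockmeyer [6], uses a fast Fourier transform (FFT) at every dyadic scale and costs $O(\log^2T)$ per term. Van der Hoeven [10, 11] reduced the cost to $\log T\cdot\exp(O(\sqrt{\log\log T}))$. Clifford and Jalsenius [3] proved that $b$-bit inputs require $\Omega((b/w)\log T)$ amortized accesses to $w$-bit memory cells per term. They matched this bound in the cell-probe model, where computation is free.

In this paper we match it with all computation counted, in the case where $b$ and $w$ are $\Theta(\log T)$ (Theorem 5). The algorithm spends constant amortized time per term on each dyadic scale, and it has two parts.

* A tree of approximate band-pass filters reduces the problem to convolutions of polylogarithmic length. The exact recursion of [10] doubles the data at each level. In our tree every level carries eight times the input, regardless of its depth.
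* The short convolutions are computed modulo many small primes. We regroup the residues from one scale to the next, so that every block product takes place inside single machine words.

Oversampled filter banks [4], table lookup [2], and the block schemes of [6, 10] are established tools. Our contribution is the way they are combined.

We then return to Singer's question. Computing his portfolio to within $T^{-c}$ takes $O(\log\log T)$ amortized time per asset per day (Theorem 7), and for two assets this much time is necessary (Theorem 9). Earlier fast methods for smooth kernels [15, 5] have a cost per step at least proportional to the number of correct digits, which here is $\Theta(\log T)$. An exact implementation by real arithmetic without branching needs $\Omega(\log T)$ operations per day (Theorem 10).

These lower bounds concern computing the portfolio itself. The proof of Theorem 9 uses $\Theta(\log T)$-bit price relatives, some of them polynomially small. Comparable *competitiveness* bounds are available by changing or pruning the prior [12, 8], and we do not rule out constant time for such variants.

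Section 2 fixes the update and the machine model. Section 3 presents the convolution algorithm, and Section 4 applies it to portfolios. Section 5 contains the lower bounds, and Section 6 lists some open questions.

## 2 Switching portfolios

A *duration prior* gives probability $K(\ell)$ to holding an asset for exactly $\ell\ge1$ days. A regime starts with a uniformly chosen asset and has independent durations. At each switch it picks one of the other $N-1$ assets uniformly. Transaction costs multiply the amount switched by a factor $\kappa\in(0,1]$, which covers both cost updates in [16].

Let $P_i(t)=\prod_{s\le t}x_i^s$. Let $b_i(t)$ and $e_i(t)$ be the numbers of shares of asset $i$ that the mixture buys and sells after day $t$, with $b_i(0)=1/N$ and $e_i(0)=0$. The update and the portfolio $\mathbf w^{t+1}$ are given by

$$e_i(t)=\sum_{s<t}K(t-s)\,b_i(s),\qquad b_i(t)=\frac{\kappa}{(N-1)P_i(t)}\sum_{j\ne i}P_j(t)\,e_j(t), \tag{1}$$

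$$w_i^{t+1}\ \propto\ P_i(t)\sum_{s\le t}\big(b_i(s)-e_i(s)\big). \tag{2}$$

Singer's prior switches with probability $1/(2\ell)$ after the $\ell$th day of holding. Thus

$$K^\star(\ell)=\frac1{2\ell}\prod_{j<\ell}\frac{j-1/2}{j}=\int_0^1\lambda^{\ell-1}d\mu(\lambda),\qquad d\mu=\frac1\pi\sqrt{\frac{1-\lambda}{\lambda}}\;d\lambda , \tag{3}$$

and $\sum_\ell K^\star(\ell)z^\ell=1-\sqrt{1-z}$. We call a prior *regular* if $K(\ell)\ge T^{-a}$ for all $\ell\le T$, where $a$ is a constant. Lemma 1 of [16] gives $K^\star(\ell)\ge\frac14\ell^{-3/2}$, so $K^\star$ is regular.

We assume that $T$ is known and large, and put $L=\lceil\log_2T\rceil$. The machine is a word RAM with $\Theta(L)$-bit words. Memory accesses, comparisons, shifts, and the four integer operations take unit time. A number is *short* if it has $O(L)$ bits, so arithmetic on short numbers takes constant time. The price relatives and $\kappa$ are positive short floating-point numbers, and $2\le N\le T^{O(1)}$. A prior other than $K^\star$ is supplied as a table of short numbers.

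We use one standard numerical fact. An FFT of length $m\le T^{O(1)}$ on data of magnitude $T^{O(1)}$, carried out with $P=O(L)$ fractional bits, takes $O(m\log m)$ time and has error $T^{O(1)}2^{-P}$. Each root of unity can be computed in $O(L)$ time. In particular, rounding gives exact off-line convolutions of short integers.

## 3 On-line convolution

We wish to output $(h*u)(t)=\sum_sh(s)u(t-s)$ before reading $u(t+1)$. We call $u$ the *stream*, $h$ the *kernel*, and the entries of $h$ its *taps*. Until Theorem 5 the kernel is known in advance.

The algorithm uses tables that do not depend on the input. They are built once, in $o(T)$ time, and this time is not included in the bounds of this section. Work space is cleared when it is first used, so opening a new stream for a prepared kernel takes constant time.

We begin with very short kernels. Let $q$ be the largest power of two that is at most $\sqrt L$.

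**Lemma 1** *A kernel of at most $q$ short integers can be prepared in $O(q\log L)$ time so that, for every $t$, the first $t$ terms of its convolution with a stream of short integers are computed on-line and exactly in $O(t\log L)$ time.*

**Proof** Take distinct primes of $\lfloor L/(4q)\rfloor$ bits and arrange them in groups of $q$. There are $2^{\Omega(\sqrt L)}$ such primes, and the product of a group lies between $2^{L/5}$ and $2^{L/4}$. Hence the residues for $O(1)$ groups determine an output. We treat each group separately.

Call a list of $q$ residues a *packet*. It occupies at most $L/4$ bits. We tabulate several simple functions whose arguments are at most two packets and an index of $O(\log L)$ bits. This takes $2^{L/2}L^{O(1)}=o(T)$ time.

An input is converted to a packet by reducing it modulo the product of the group and making one lookup. To recover an output, we look up, for each group, the integer that has the given residues and is divisible by all the primes of the other groups. We add these $O(1)$ integers and reduce modulo the product of all the primes. Both conversions take constant time.

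A *level-$j$ block* consists of the terms with indices in $[\beta2^j,(\beta+1)2^j)$, where $2^j<q$. Divide the $q$ primes into $2^j$ consecutive sets of equal size. We store the block as $2^j$ packets. Packet $r$ holds the residues of *all* $2^j$ terms modulo the $q/2^j$ primes of set $r$. This format has two properties.

* Packets $2r$ and $2r+1$ of a level-$(j+1)$ block contain the same residues as the two packets numbered $r$ of its halves. Merging two halves, or splitting a block, therefore takes $O(2^j)$ lookups.
* For the primes of set $r$, the sum or the convolution of two level-$j$ blocks depends only on their packets numbered $r$. These operations also take $O(2^j)$ lookups.

We now run the dyadic scheme of [6] in this format. Tap $0$ is applied directly, and the taps in $[2^j,2^{j+1})$ are stored as a level-$j$ block. Each output block has an accumulator.

When input block $\beta$ of level $j$ is complete, we assemble it from its halves and convolve it with the level-$j$ taps. The result lies in output blocks $\beta+1$ and $\beta+2$ of level $j$, and we add it to their accumulators. Just before an output block begins, we split its accumulator and add the parts to the accumulators of its halves, treating higher levels first. By then the block has received all its contributions. Thus the level-$0$ accumulators, together with tap $0$, give the outputs on time.

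Each of the $\log_2q$ levels costs $O(1)$ per term, and level $j$ does no work until $2^j$ terms have arrived. ∎

**Lemma 2** *A kernel of $\ell\le L^{O(1)}$ short integers can be prepared in $O(\ell L^{2/3})$ time so that the conclusion of Lemma 1 holds.*

**Proof** Lemma 1 handles the taps below $q$. The other taps fall into $O(1)$ ranges $[m,mq)$, where $m<\ell$ is a power of $q$. For each range we use the block method of [10].

Cut the taps into pieces $h_1,\ldots,h_{q-1}$ of length $m$, and cut the stream into pieces $u_0,u_1,\ldots$ of the same length. The sum $Y_\beta=\sum_{r\ge1}h_r*u_{\beta-r}$ contributes only to output pieces $\beta$ and $\beta+1$. It involves only input pieces that precede $\beta$.

Take Fourier transforms of length $2m$. At each frequency, the transform of $Y_\beta$ is an on-line convolution in $\beta$ with $q-1$ taps. Round the transforms to $O(L)$ bits and apply Lemma 1 to their real and imaginary parts. An inverse FFT followed by rounding gives $Y_\beta$ exactly. The cost is $O(m\log L)$ per completed piece, and the preparation costs $O(mq\log L)=O(\ell L^{2/3})$. ∎

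To treat long kernels we split them by frequency. For a sequence on $\mathbb Z$, write $\hat u(\theta)=\sum_tu(t)e^{-2\pi it\theta}$ with $\theta\in\mathbb R/\mathbb Z$. Norms are Euclidean. Let $(\downarrow_m u)(j)=u(mj)$, and let $\uparrow_m y$ have the value $y(j)$ at $mj$ and zero elsewhere.

Let $p=\Theta(L)$ be a power of two with $p/L$ sufficiently large, and put

$$D=8p,\qquad \delta=2DT\,4^{-p}.$$

For a power of two $m\le T$, an *$m$-arc* is an arc $I=[\frac k{8m},\frac{k+1}{8m})$ with integer $k$. We write $I^{+r}$ for $I$ extended by $r|I|$ on both sides. Consider the Jackson kernel

$$\hat\psi(\theta)=\left(\frac{\sin 8\pi m\theta}{8m\sin\pi\theta}\right)^{2p}.$$

Here $\psi$ is the distribution of a sum of $p$ independent differences of two uniform variables on $\{0,\ldots,8m-1\}$. It is supported on $|t|<Dm$. Since $\hat\psi\ge0$, its largest value is $\psi(0)=\int\hat\psi$, and so $\psi(0)\ge1/(2Dm)$. Also $\hat\psi(\theta)\le4^{-p}$ for $\frac1{8m}\le|\theta|\le\frac12$. Hence $\hat\psi/\psi(0)$ is a probability density with mass at most $\delta$ outside $[-\frac1{8m},\frac1{8m}]$.

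For an $m$-arc $I$, let $\hat f_I$ and $\hat g_I$ be the convolutions of this density with the indicators of $I$ and $I^{+2}$, respectively. The filters $f_I$ and $g_I$ are supported on $|t|<Dm$, and their transforms take values in $[0,1]$. Summing over all $m$-arcs gives $\sum_I\hat f_I=1$. Moreover,

$$\hat f_I\le\delta\ \text{ off } I^{+1},\qquad \hat g_I\ge1-\delta\ \text{ on } I^{+1},\qquad \hat g_I\le\delta\ \text{ off } I^{+3}. \tag{4}$$

Explicitly, $f_I(t)=\frac{\psi(t)}{\psi(0)}\int_Ie^{2\pi it\theta}d\theta$, and similarly for $g_I$. Since $\psi$ results from $2p$ moving averages, one filter can be computed to $O(L)$ bits in $O(DmL)$ time.

Define the analysis and synthesis maps

$$A_Iu=\ \downarrow_m(g_I*u),\qquad B_Iy=m\,g_I*(\uparrow_m y).$$

They satisfy $\|A_I\|\le1$ and $\|B_I\|\le m$. The next lemma says that a kernel whose transform is concentrated near $I$ can be applied at $1/m$ of the original rate.

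**Lemma 3** *Let $I$ be an $m$-arc. Let $h$ be summable, with $|\hat h|\le H$ everywhere and $|\hat h|\le\eta$ off $I^{+1}$. Put $h'=m\downarrow_mh$. Then*

$$\|h*u-B_I(h'*A_Iu)\|\le2m^2(\eta+\delta H)\,\|u\| .$$

**Proof** We have $\hat h'(m\theta)=\sum_{r<m}\hat h(\theta+r/m)$. Using the same identity for $A_Iu$, the transform of $B_I(h'*A_Iu)$ is

$$\sum_{0\le r,r'<m}\hat g_I(\theta)\;\hat h\big(\theta+\tfrac rm\big)\;\hat g_I\big(\theta+\tfrac{r'}m\big)\;\hat u\big(\theta+\tfrac{r'}m\big).$$

The arc $I^{+3}$ is shorter than $1/m$. So if $(r,r')\ne(0,0)$, one of the first three arguments lies outside it, and the coefficient of $\hat u$ has modulus at most $\eta+\delta H$. For $r=r'=0$, the coefficient differs from $\hat h(\theta)$ by at most $2\delta H$ on $I^{+1}$ and by at most $\eta$ elsewhere. Parseval's identity and the triangle inequality complete the proof. ∎

All $8m$ filters can be applied together by the polyphase method [4]. From now on, *block $\beta$* of a sequence means the indices $[\beta D,(\beta+1)D)$, and *segment $\beta$* means the indices $[\beta Dm,(\beta+1)Dm)$.

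**Lemma 4** *Given the filters of the first $m$-arc, each of the following tasks takes $O(Dm\log(Dm))$ arithmetic operations.*

1. *Given segments $\beta-1,\beta,\beta+1$ of $u$, compute block $\beta$ of $A_Iu$, or of $\downarrow_m(f_I*u)$, for all $m$-arcs $I$.*
2. *Given blocks $\beta-1,\beta,\beta+1$ of sequences $y_I$, compute segment $\beta$ of $\sum_IB_Iy_I$.*

**Proof** The supports of the filters show that the stated data suffice. Number the arcs by $k$ and let $\omega=e^{2\pi i/(8m)}$. Then $g_k(t)=\omega^{kt}g_0(t)$, so

$$(g_k*u)(jm)=\sum_{r=0}^{8m-1}\omega^{kr}\sum_{s}g_0(r+8ms)\,u\big((j-8s)m-r\big).$$

For each $r$, the inner sums over one block form an off-line convolution of length $O(D)$. For each $j$, the outer sums form a Fourier transform of length $8m$. The same holds for the filters $f_k$.

For the second task, first compute $Y_r(j)=\sum_k\omega^{kr}y_k(j)$ by FFT. We must then add $m\,g_0(r+8ms)Y_r(j)$ to position $(j+8s)m+r$. This is again one convolution of length $O(D)$ for each $r$. ∎

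We can now prove the main result.

**Theorem 5** *Let $h$ and $u$ be sequences of short integers, revealed one pair $(h(t),u(t))$ at a time for $t=0,1,\ldots$. A deterministic word-RAM algorithm outputs each $(h*u)(t)$ exactly before reading the next pair. For every $t\le T$ it spends $O(t\log T)$ time on the first $t$ outputs.*

**Proof** Let $n$ be a power of two. For $n\le t<2n$,

$$(h*u)(t)=(h_{<n}*u_{<n})(t)+(h_{<n}*u_{\ge n})(t)+(u_{<n}*h_{\ge n})(t),$$

where subscripts restrict the indices. The first term is computed off-line at time $n$, and the other two have known kernels. It therefore suffices to treat a known kernel $h$ and a stream $u$, both supported on $[0,n)$ with $n\le T$, in $O(nL)$ time including preparation. Put $H=\sum_t|h(t)|$. Both $H$ and $\|u\|$ are $T^{O(1)}$.

*The tree.* Let $R\ge4$ be a power of two with $R=\Theta(L^{1/4})$. Write $h=h_0+\cdots+h_d$. Here $h_0$ contains the taps below $5DR$, and for $k\ge1$ the piece $h_k$ contains the taps in $[5DR^k,5DR^{k+1})$. A depth $k\ge1$ is present only if $5DR^k<n$. Hence $d=O(L/\log L)$.

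The nodes of depth $k\ge1$ are the $8R^k$ different $R^k$-arcs. The parent of a node is the arc of the previous depth that contains it, and the nodes of depth one are the children of a root. There are at most $T$ nodes. Multiplication by $R^{k-1}$ modulo one maps a node $I$ of depth $k$ onto an $R$-arc $\tilde I$. Siblings have different images.

Each node has a kernel $c_I$, an input $u_I$, and an output $y_I$. The root has kernel $h_0$ and input $u$. For a node of depth $k\ge1$ we set

$$c_I=R^k\downarrow_{R^k}(h_k*f_I),\qquad u_I=A_{\tilde I}\,u_{\mathrm{parent}(I)} .$$

For every node, including the root,

$$y_I=c_I*u_I+\sum_{J\text{ child of }I}B_{\tilde J}\,y_J . \tag{5}$$

Below the root, $c_I$ is supported on $(4D,6RD)$. A node there keeps only $R$ of the $8R$ sequences that Lemma 4 produces. This is why the amount of data does not grow with the depth.

*Accuracy.* Fix a node $I$ of depth $k$, and let $I_1,\ldots,I_k=I$ be the path leading to it. For $0\le j\le k$ put

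$$h^{(j)}=R^j\downarrow_{R^j}(h_k*f_I),\qquad E_j=B_{\tilde I_1}\cdots B_{\tilde I_j}\big(h^{(j)}*u_{I_j}\big),$$

where $u_{I_0}=u$. Then $E_0=h_k*f_I*u$, while $E_k$ is the contribution of $c_I$ to the output of the root.

Each value of $\hat h^{(j)}$ is the sum of the values of $\hat h_k\hat f_I$ at the $R^j$ preimages under multiplication by $R^j$. So $|\hat h^{(j)}|\le R^jH$ everywhere. By (4), it is at most $R^j\delta H$ outside the image of $I^{+1}$. For $j<k$ we have $I^{+1}\subseteq I_{j+1}^{+1}$, so this image lies in $\tilde I_{j+1}^{+1}$. Lemma 3 with $m=R$, together with $\|u_{I_j}\|\le\|u\|$, now gives

$$\|E_j-E_{j+1}\|\le R^j\cdot2R^2\cdot2R^j\delta H\|u\|\le4T^2\delta H\|u\| .$$

The filters $f_I$ of one depth sum to the unit impulse. Summing over $j$ and over all nodes, we obtain

$$\|y_{\rm root}-h*u\|\le4LT^3\delta H\|u\|,$$

which is less than $1/4$ when $p/L$ is a large enough constant.

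*Timing.* By induction on the depth, all inputs vanish before index $-2D$. We may therefore start every node at block $-2$. We claim that a node below the root that has received its input blocks before $\beta$ can deliver its output blocks before $\beta+4$.

For the first term of (5), apply Lemma 2 to the shifted kernel $c_I(\cdot+4D)$. For the second term, use induction from the leaves. Let $s=\lfloor\beta/R\rfloor$. The node knows its input segments before $s$. By Lemma 4 it can supply its children with their input blocks before $s-1$. They return their output blocks before $s+3$, which determine the node's output segments before $s+2$. These segments cover the blocks before $(s+2)R$, and $(s+2)R\ge\beta+4$. This proves the claim.

The same argument shows that the second term of (5) is ready in time at the root. The root computes $h_0*u$ term by term using Lemma 2.

*Running time.* A node of depth $k$ handles $O(D+n/R^k)=O(n/R^k)$ terms. By Lemmas 2 and 4, each term costs $O(\log L)$. Thus each depth costs $O(n\log L)$, and all depths together cost $O(nL)$.

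The kernels $c_I$ of depth $k$ are computed together by Lemma 4 with $m=R^k$. Including the filters, this takes $O(L\min\{n,DR^{k+1}\})$ time, which sums to $O(nL)$ over $k$. The kernels of all the nodes have total length $O(nR)$. Preparing them for Lemma 2 costs $O(nRL^{2/3})=O(nL)$.

*Rounding.* Store all filters, kernels, and signals with $P$ fractional bits, and apply Lemma 2 to the scaled real and imaginary parts. On inputs of magnitude $T^{O(1)}$, each use of Lemma 2 or Lemma 4 then adds an error of $T^{O(1)}2^{-P}$ per entry.

Such an error reaches a later signal through a sum of at most $T$ maps. Each map is composed of analysis maps, at most one kernel $c_I$, and synthesis maps. These three parts have norms at most $1$, $TH$, and $R^d\le T$, respectively. By induction over the order of computation, all signals have magnitude $T^{O(1)}$ and error $T^{O(1)}2^{-P}$, with exponents independent of $P$. Some $P=O(L)$ therefore makes the rounding error at the root less than $1/4$. The integer nearest to the computed output is $(h*u)(t)$. ∎

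By [3], the bound is optimal for $\Theta(L)$-bit inputs. Reducing the outputs, or propagating carries, gives the same time bound for on-line multiplication of power series modulo a short integer, and of integers with $L$-bit digits.

## 4 Fast portfolio updates

Theorem 5 applies to any prior. For Singer's prior we can do better, because its tail has almost no high frequencies. One branch of the tree is then enough.

**Lemma 6** *Let $h(\ell)=K^\star(\ell+1)$ for $\ell\ge0$, and fix $c>0$. After $O(T)$ preparation shared by all streams, the first $t\le T$ terms of $h*u$ can be computed on-line to within $T^{-c}$ in $O(t\log L)$ time, for any stream of short numbers in $[0,1]$.*

**Proof** Let $m=\Theta(L)$ be a power of two, and let $I=[0,\frac1{8m})$. Let $X$ be $5Dm$ plus the sum of $p$ independent uniform variables on $\{0,\ldots,32m-1\}$. Define

$$h_{\rm far}(\ell)=h(\ell)\Pr[X\le\ell].$$

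The kernel $h-h_{\rm far}$ has $O(L^2)$ taps, so after rounding it is handled by Lemma 2.

Put $z=e^{-2\pi i\theta}$. By (3),

$$\hat h_{\rm far}(\theta)=\int_0^1\frac{\mathbb E(\lambda z)^X}{1-\lambda z}\,d\mu(\lambda),\qquad \big|\mathbb E(\lambda z)^X\big|\le\left(\frac{2}{32m\,|1-\lambda z|}\right)^{p}.$$

For $|\theta|\le\frac12$ we have $|1-\lambda z|\ge2|\theta|$, which is at least $1/(4m)$ off $I^{+1}$. Since $\mu$ has mass $1/2$, it follows that $|\hat h_{\rm far}|\le2m4^{-p}$ there. Also $|\hat h_{\rm far}|\le1$ everywhere.

By Lemma 3 we may replace $h_{\rm far}*u$ with $B_I(h'*A_Iu)$, where $h'=m\downarrow_mh_{\rm far}$. The kernel $h'$ vanishes below $5D$. So the timing and rounding arguments of Theorem 5 apply to this root with one child. The maps $A_I$ and $B_I$ cost $O(\log L)$ per term of $u$. We compute the child's convolution by Theorem 5, at a cost of $O(L)$ for every $m$ terms of $u$.

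The synthesized output vanishes in segment $0$, so this work can be postponed until $Dm$ terms have arrived. The time bound thus holds for every $t$. The taps are tabulated once, using $K^\star(\ell+1)=K^\star(\ell)\frac{\ell-1/2}{\ell+1}$. ∎

The remaining obstacle is that the numbers of shares in (1) can grow exponentially, while our convolutions work in fixed point.

**Theorem 7** *Fix $c>0$. For every regular prior, the portfolios (2) for $T$ days can be computed on-line, with relative error at most $T^{-c}$ in every weight, in $O(NT\log T)$ word-RAM time. For Singer's prior, $O(NT\log\log T)$ time suffices. Both bounds include all preparation and allow any cost factor $\kappa$.*

**Proof** Consider one asset and its computed purchases $b(s)>0$. Let $\Gamma=2^{CL}$ for a large integer constant $C$, and put

$$\iota(t)=\Big\lceil\log_\Gamma\max_{s\le t}b(s)\Big\rceil .$$

An *epoch* is a maximal interval on which $\iota$ is constant. For each epoch we open a new stream. Its inputs are $b(s)/\Gamma^{\iota}\le1$ during the epoch and zero afterwards. We keep only the streams of the two most recent epochs. We convolve each with $K(\cdot+1)$ to within $\Gamma^{-2}$, using Theorem 5 on rounded data, or Lemma 6 for $K^\star$. At most two streams per asset are active on any day, which gives the time bounds.

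Every discarded purchase is at most $\Gamma^{\iota(t)-2}$, and $\sum_\ell K(\ell)\le1$. So the rescaled outputs give $\sum_{s\le t}K(t+1-s)b(s)$ with error at most $3\Gamma^{\iota(t)-2}$. By regularity this sum is at least $T^{-a}\Gamma^{\iota(t)-1}$. Its relative error is therefore at most $\eta=3T^a/\Gamma$.

The rest of (1) is evaluated in floating point with $O(L)$-bit mantissas. We obtain the sums over $j\ne i$ from prefix and suffix sums, without subtraction, in $O(N)$ time. All coefficients in (1) are nonnegative, so the relative error of the purchases grows by $O(\eta)$ per day.

For $t<T$, the sum in (2) equals $\sum_{s\le t}b_i(s)\big(1-\sum_{\ell\le t-s}K(\ell)\big)$. Each coefficient is at least $K(T)\ge T^{-a}$. Hence the subtraction in (2) magnifies relative errors by $O(T^a)$. A large enough $C$ gives the required accuracy. ∎

Without transaction costs, taking $c>1$ reproduces the wealth of the exact mixture up to a factor $1+o(1)$. Regularity is also harmless for competitiveness. Mixing any prior with weight $T^{-2}$ of the uniform distribution on $\{1,\ldots,T\}$ makes it regular, and every regime keeps at least a fraction $1-1/T$ of its probability.

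## 5 Lower bounds

Throughout this section $N=2$ and $\kappa=1$. We first measure how strongly a portfolio depends on earlier prices.

Draw a regime from the prior, with the first asset either uniform or fixed. Let $\sigma_t=1$ if it holds asset 1 on day $t$, and $\sigma_t=-1$ otherwise. Suppose that $\mathbf x^s=(1+\xi_s,1-\xi_s)$ for $s\le n$, where $|\xi_s|\le\gamma\le1/(4n)$. Then for $t\le n$,

$$w_1^{t+1}-w_2^{t+1}=\frac{\mathbb E\big[\sigma_{t+1}\prod_{s\le t}(1+\xi_s\sigma_s)\big]}{\mathbb E\big[\prod_{s\le t}(1+\xi_s\sigma_s)\big]}=\mathbb E\sigma_{t+1}+\sum_{s\le t}\mathrm{Cov}(\sigma_s,\sigma_{t+1})\,\xi_s+O(n^2\gamma^2). \tag{6}$$

Let $U$ be an interval of $m$ days and let $V$ be the next $m$ days. Let $M$ be the matrix of these covariances for $t\in V$ and $s\in U$. Define

$$\sum_{\ell\ge0}v(\ell)z^\ell=\Big(1+\sum_\ell K(\ell)z^\ell\Big)^{-1},\qquad G_m=\big(v(3+i+j)\big)_{0\le i,j\le m-2}.$$

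Let $\rho(s)\ge K(s)$ be the probability of a switch after day $s$. For $s<t$, the product $(\sigma_{s+1}-\sigma_s)(\sigma_{t+1}-\sigma_t)$ equals $4(-1)^k$ if there is a switch after day $s$ and the $k$th subsequent switch comes after day $t$. It is zero unless both days are followed by switches. Its expectation is therefore $4\rho(s)v(t-s)$.

Now take differences of consecutive rows and of consecutive columns of $M$. The result is $4G_m$, with its columns reversed and scaled by $\rho$, minus a matrix of rank at most one. Each difference operator has norm at most two. Writing $s_r$ for the $r$th largest singular value, we get

$$s_r(M)\ \ge\ s_{r+1}(G_m)\,\min_{s\in U}K(s). \tag{7}$$

Besides $K^\star$, we use a prior $K_n$, where $n\le\sqrt T$ is a large power of two. For $\ell\le n$, let $K_n(\ell)=2n^{-4}$ if $\ell$ is a power of two, and $K_n(\ell)=n^{-4}$ otherwise. For $n<\ell\le T$, let $K_n(\ell)=4^{-L}$. The remaining mass lies beyond $T$. This prior is regular.

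**Lemma 8** *For $K^\star$ and $m\ge3$, we have $s_{m-2}(G_m)\ge2^{-O(m)}$. For $K_n$ and powers of two $8\le m\le n/4$, we have $s_{m/4}(G_m)\ge n^{-4}/2$.*

**Proof** For $K^\star$, the generating function of $v$ is

$$\frac1{2-\sqrt{1-z}}=\frac{2+\sqrt{1-z}}{3+z}.$$

Hence $3v(\ell)+v(\ell-1)=-K^\star(\ell)$ for $\ell\ge1$. So a row operation of norm at most four, followed by deleting a column, turns $G_m$ into $\big(K^\star(4+i+j)\big)_{0\le i,j\le m-3}$.

By (3), the quadratic form of this matrix at the coefficient vector of a polynomial $Q$ is $\int Q^2\lambda^3d\mu$. This is at least a constant times $\int_{1/4}^{3/4}Q^2d\lambda$. The orthonormal Legendre polynomials of $[\frac14,\frac34]$ of degree less than $m$ have coefficients of size $2^{O(m)}$. Expanding $Q$ in them shows that the last integral is at least $2^{-O(m)}$ times the squared norm of the coefficient vector.

For $K_n$, put $\epsilon=n^{-4}$. For $1\le\ell\le n$,

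$$|v(\ell)+K_n(\ell)|\le\sum_{k\ge2}2\epsilon(2\epsilon n)^{k-1}\le8\epsilon^2n .$$

Up to the order of its columns, $G_m$ contains the submatrix $\big(v(m+i-j)\big)_{0\le i,j<m/4}$. The only power of two among these arguments is $m$. So the submatrix is within $8\epsilon^2n^2\le\epsilon/2$, in operator norm, of $-\epsilon(\mathrm{Id}+\mathbf 1\mathbf 1^{\top})$. All singular values of the latter are at least $\epsilon$. ∎

We turn this dependence into running time by the information transfer method [13, 14], which was applied to convolution in [3]. We say that an algorithm *has accuracy $T^{-c}$* if, on every sequence of positive short price relatives, it outputs each weight of $\mathbf w^{t+1}$ to within $T^{-c}$ before reading $\mathbf x^{t+1}$.

**Theorem 9** *Fix $c>0$, and consider two assets without transaction costs. Every deterministic word-RAM algorithm of accuracy $T^{-c}$ for Singer's prior takes $\Omega(T\log\log T)$ time on some input. For a suitable regular prior, every such algorithm takes $\Omega(T\log T)$ time on some input.*

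**Proof** We consider scales $m$ that are powers of two. For $K^\star$ we take $16\le m\le\log_2n$, and for $K_n$ we take $16\le m\le n/4$. By (7) and Lemma 8, there is an absolute integer constant $a_0$ such that $s_{m/8}(M)\ge n^{-a_0}$ at these scales, whenever $U\cup V\subseteq[1,n]$.

Put $a_1=8(a_0+5)$ and $\gamma=n^{-a_1}$. Let $n$ be the largest power of two not exceeding $T^{\min\{1/2,\,c/(2a_1)\}}$. Then $T^{-c}\le\gamma^2$ and $\log n=\Theta(L)$.

*The market.* The input consists of $\lfloor (T-1)/(n+1)\rfloor$ independent episodes, followed by constant prices. Number the days of an episode $0,1,\ldots,n$. Days $0$ and $1$ have price relatives $(\tau,1)$ and $(1,\tau)$, where $\tau$ is the largest power of two below $\gamma^2T^{-2a}$. On days $s\ge2$ the relatives are $(1+\xi_s,1-\xi_s)$. The $\xi_s$ are independent and uniform on the multiples of $\gamma^2$ in $[0,\gamma)$.

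By regularity, at every age both staying and switching have probability at least $T^{-a}$. Whatever the past, the event that the regime holds asset 2 on day $0$ and asset 1 on day $1$ thus has weight at least $T^{-2a}$ in the mixture. After these two days its complement has weight at most $\gamma^2$. On this event, the regime from day $1$ onwards is a fresh draw from the prior with $\sigma_1=1$. The later returns in the episode change relative weights by a bounded factor. Hence (6) holds within each episode, with $\xi_1=0$.

*Entropy of the outputs.* Fix adjacent intervals $U,V\subseteq[2,n]$ of length $m$, and fix all inputs outside $U$. Suppose that two values $\xi,\xi'$ of the inputs in $U$ produce the same outputs during $V$. Then (6) gives $\|M(\xi-\xi')\|=O(n^3\gamma^2)$.

Use the right singular vectors of $M$ as coordinates. The inputs that produce a given output then lie in a box with $m/8$ sides of length $O(n^{a_0+3}\gamma^2)$, whose other sides have length $O(n\gamma)$. The cubes of side $\gamma^2$ centered at these inputs have disjoint interiors and lie in a box of the same form. Comparing volumes shows that there are at most $n^{(a_0+4)m}\gamma^{-7m/8}$ such inputs, out of $\gamma^{-m}$ in all. Each output therefore has probability at most

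$$n^{(a_0+4)m}\gamma^{m/8}=n^{-m}.$$

So the outputs during $V$ have entropy at least $m\log_2n$.

*Counting reads.* Treat the registers as memory cells. Let $Z$ be the set of cells that are read during $V$ at a moment when their latest write was during $U$. The fixed inputs determine the memory at the start of $U$. Together with the addresses of the cells in $Z$ and their contents at the end of $U$, they suffice to simulate the algorithm throughout $V$. Thus the outputs have a prefix-free description of $O(L)(1+|Z|)$ bits. It follows that $\mathbb E|Z|=\Omega(m)$ once $m$ exceeds a constant.

Build a complete binary tree over days $1,\ldots,n$ of each episode, and let $U,V$ range over pairs of siblings. A read is counted for at most one pair, the one directly below the lowest common ancestor of the read and the latest write. At scale $m$, at least $n/(4m)$ pairs avoid day $1$. Each scale above a constant therefore contributes $\Omega(n)$ expected reads per episode. There are $\Omega(\log\log T)$ such scales for $K^\star$, and $\Omega(\log T)$ for $K_n$. ∎

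Singer's question can also be read as asking for a constant number of exact operations on real numbers. The same matrices give a negative answer for programs without branching.

**Theorem 10** *Consider an on-line straight-line program with operations $+,-,\times,\div$ and arbitrary real constants. If it computes the portfolios of Singer's prior exactly for $T$ days, as rational functions of the price relatives of two assets without transaction costs, then it has $\Omega(T\log T)$ operations.*

**Proof** Let $U,V$ be sibling dyadic intervals of $m$ days. Consider the Jacobian of the outputs during $V$ with respect to the inputs during $U$. When all price relatives equal one, its rank is at least $m-3$, by (6), (7), and Lemma 8. Its rank at a generic point, where all divisions are defined, is no smaller.

These outputs depend on the inputs in $U$ only through values that are input or computed during $U$ and used during $V$. By the chain rule there are at least $m-3$ such values. Each use of a value, as an operand or as an output, is counted for at most one pair of siblings. Summing over all scales gives the bound. ∎

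## 6 Conclusions

On-line convolution of word-sized integers costs $\Theta(\log T)$ amortized time per term on a machine with $\Theta(\log T)$-bit words. At inverse polynomial accuracy, this is also the daily cost of the hardest regular duration priors for two assets. Singer's own prior is exponentially cheaper, at $\Theta(\log\log T)$, but its cost is not constant.

Our bounds are asymptotic. The constants are large, especially in the table lookups, and we make no claim about speed at practical horizons. Several questions remain. We do not know whether $O(T\log T)$ operations suffice for exact on-line convolution in the purely algebraic model of [10, 11], since our algorithm relies on rounding. We have not addressed worst-case time per term. Finally, the proof of Theorem 9 needs $\Theta(\log T)$ bits in each price relative, and it leaves open the cost of Singer's update when the relatives come from a fixed finite set.

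## References

[1] N. Agarwal et al. FutureFill: fast generation from convolutional sequence models. arXiv:2410.03766, 2024.

[2] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradzev. On economical construction of the transitive closure of a directed graph. *Soviet Mathematics Doklady*, 11, 1970.

[3] R. Clifford and M. Jalsenius. Lower bounds for online integer multiplication and convolution in the cell-probe model. In *ICALP*, 2011.

[4] R. E. Crochiere and L. R. Rabiner. *Multirate Digital Signal Processing*. Prentice-Hall, 1983.

[5] J. Dölz, H. Egger, and V. Shashkov. A fast and oblivious matrix compression algorithm for Volterra integral operators. *Advances in Computational Mathematics*, 47, 2021.

[6] M. J. Fischer and L. J. Stockmeyer. Fast on-line integer multiplication. *Journal of Computer and System Sciences*, 9, 1974.

[7] W. G. Gardner. Efficient convolution without input-output delay. *Journal of the Audio Engineering Society*, 43, 1995.

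[8] A. György, T. Linder, and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*, 58, 2012. arXiv:1110.2755.

[9] E. Hairer, C. Lubich, and M. Schlichte. Fast numerical solution of nonlinear Volterra convolution equations. *SIAM Journal on Scientific and Statistical Computing*, 6, 1985.

[10] J. van der Hoeven. New algorithms for relaxed multiplication. *Journal of Symbolic Computation*, 42, 2007.

[11] J. van der Hoeven. Faster relaxed multiplication. In *ISSAC*, 2014.

[12] W. M. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Transactions on Information Theory*, 59, 2013. arXiv:1311.6536.

[13] M. S. Paterson, M. J. Fischer, and A. R. Meyer. An improved overlap argument for on-line multiplication. *SIAM-AMS Proceedings*, 7, 1974.

[14] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35, 2006.

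[15] A. Schädle, M. López-Fernández, and C. Lubich. Fast and oblivious convolution quadrature. *SIAM Journal on Scientific Computing*, 28, 2006.

[16] Y. Singer. Switching portfolios. In *UAI*, 1998. arXiv:1301.7413.
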